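\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}

\title{Correcting and Simplifying the Budget Allocation Guarantee\\ for Adaptive Sampling in Data Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{data market} spends a consumer's budget on model updates from providers of unknown quality. \citet{zhao2023} select these providers by online stochastic mirror descent. Their main theorem bounds the regret of this sampler against the best sequence of providers with few switches.

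In this paper, we show that the theorem is false as stated, and we give a short proof of a corrected version. In an explicit market with two providers, the regret exceeds $900$ while the claimed bound is below $543$. The corrected theorem keeps the algorithm and every constant. It takes the maximum over competitors outside the expectation, and it assumes that no gain, multiplied by the learning rate, exceeds the smallest allowed sampling probability. Neither change suffices alone. The proof uses one optimality condition and elementary bounds on the exponential function. For the original notion of regret, we show that the sampler is still sublinear, and that a different utility estimator restores the claimed rate.
\end{abstract}

\section{Introduction}

A consumer who lacks training data can pay other parties to improve a model. Some of these \emph{providers} are more helpful than others, and their ranking changes during training. The market learns about a provider only by paying for an update, so \emph{budget allocation} is a bandit problem with a moving target.

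\citet{zhao2023} address this problem with an Online Stochastic Mirror Descent (OSMD) sampler. Suppose that there are $n$ providers and a budget of $B$ updates, bought $K$ at a time. The sampler has a learning rate $\eta$ and keeps all sampling probabilities at least $\alpha/n$. Theorem~4.1 of that paper asserts that the expected regret against the best provider sequence with at most $m-1$ switches satisfies
\begin{equation}
\label{eq:claim}
R_B \leq \alpha B + \frac{\eta n B}{2} + \frac{m K \log(n/\alpha)}{\eta}.
\end{equation}

To see what can go wrong, consider two providers. The second one damages the model early on, and its sampling probability becomes tiny. Later it is the only provider who can help, while the first one leaves the model unchanged. The sampler then observes only zero gains and does not move. It may wait about $n/\alpha$ rounds before trying the second provider again, whereas \eqref{eq:claim} allows about $\log(n/\alpha)/\eta$ rounds for recovery. We turn this into a counterexample. Hence the theorem cannot be proved at its stated strength, and we prove a corrected version instead.

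Two observations keep the proof short. First, applying $s \leq e^s-1$ directly to the optimality condition of the update removes the new distribution from the error term. No Bregman identity, unprojected iterate, projection formula or separate stability lemma is needed. Second, the competitor must be mixed with the uniform distribution, and the mixture collects a small share of every positive gain. This share pays for the second-order error of the positive gains, so the constants in \eqref{eq:claim} survive.

\textbf{Contributions:} We prove the bound in \eqref{eq:claim} for the pseudo-regret under a condition that holds whenever $\eta \leq \alpha/n$ (Theorem~\ref{thm:main}). Changing the baseline of the estimator removes the condition (Corollary~\ref{cor:baseline}). We show that both corrections to the original statement are needed (Propositions~\ref{prop:stuck} and~\ref{prop:noise}). We also give valid bounds on $R_B$ itself for all parameters (Theorem~\ref{thm:hindsight}).

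\textbf{Notation:} We write $[n]=\{1,\ldots,n\}$ and $x^+=\max\{x,0\}$. The set of probability vectors in $\mathbb{R}^n$ is $\mathcal{P}_{n-1}$. Logarithms are natural. Unless indicated otherwise, sums over $i$ run through $[n]$ and sums over $t$ run from $0$ to $T-1$.

\textbf{Organization:} Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} recalls the market. Section~\ref{sec:budget} states the upper bounds, Section~\ref{sec:counter} presents the counterexamples, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices. The proof of the main result is Appendix~\ref{app:main}, which depends on no other part of them.

\section{Related Work}
\label{sec:related}

Projection onto a clipped simplex as a way to track a changing competitor goes back to \citet{herbster2001}. \citet{cesa2012} give a unified analysis of this method and fixed share. We take the mixed competitor and the telescoping logarithms from this line of work. The closest result to Theorem~\ref{thm:main} is the bandit version for nonnegative losses in \citet[Section~31.1]{lattimore2020}, on which the proof of \citet{zhao2023} is based.

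The usual proof of such a bound derives a general mirror descent inequality from identities for Bregman divergences, and then estimates a stability term. For signed losses, a standard stability lemma \citep[see, e.g.,][Lemma~3]{qian2026} leads to $\eta nB$ in place of $\eta nB/2$. The pathwise inequality that we obtain is the familiar one, and $s\leq e^s-1$ is a form of the Fenchel--Young inequality for entropy. Our simplification is to merge the two stages into one line. Tying the learning rate to the exploration level is an idea from the Exp3 algorithm of \citet{auer2002}.

Expected regret and pseudo-regret can differ greatly when the environment reacts to the learner. \citet{dani2006} show that Exp3 can be forced to have expected regret $\Omega(T^{2/3})$ in $T$ rounds. Their adversary holds one probability near a small threshold, and makes the sequence of distributions deterministic up to repetitions. Our counterexamples borrow the latter device, and Proposition~\ref{prop:noise} is an adaptation of their construction. The extra constraint here is that the gains must be increments of one bounded utility function.

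Finally, biased estimators are the standard remedy for this gap \citep{auer2002,audibert2010,neu2015}. The logarithmic estimator and exponential moment argument in Theorem~\ref{thm:hindsight}(ii) follow \citet{neu2015}, who proves a comparable tracking bound for a fixed-share algorithm. See also \citet{sakhi2024}.

\section{Preliminaries and Market Model}
\label{sec:prelim}

We use the model of \citet{zhao2023}, which has three parties.

\textbf{Data Consumer} supplies an initial parameter $w^0\in\mathbb{R}^d$, a utility $U:\mathbb{R}^d\to[0,1]$, and a budget $B=KT$ that pays for $T$ rounds of $K$ updates.

\textbf{Data Providers} are indexed by $i\in[n]$, where $n\geq 2$. In round $t$, provider $i$ offers the update $g^t_i=\mathcal{O}_i(w^t)$, where the oracle $\mathcal{O}_i$ is arbitrary and may be random. Given a stepsize $\gamma^t$, its \emph{gain} is
\[
u^t_i = U(w^t+\gamma^t g^t_i)-U(w^t),
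\]
which \citet{zhao2023} denote by $\Delta U^t_i$. The gains belong to $[-U(w^t),1-U(w^t)]$, so
\begin{equation}
\label{eq:range}
0,u^t_1,\ldots,u^t_n \text{ lie in an interval of length one.}
\end{equation}

\textbf{Market Arbiter} fixes $\eta>0$ and $\alpha\in(0,1]$. Let $\varepsilon=\alpha/n$ and $\mathcal{A}=\mathcal{P}_{n-1}\cap[\varepsilon,\infty)^n$, and let $p^0$ be uniform. In round $t$, the arbiter draws a list $S^t$ of $K$ independent samples from $p^t$ and sets $w^{t+1}=w^t+(\gamma^t/K)\sum_{i\in S^t}g^t_i$. With $c^t_i$ denoting the number of occurrences of $i$ in $S^t$, it computes
\begin{align}
\hat u^t_i &= \frac{c^t_i}{Kp^t_i}\,u^t_i, \label{eq:estimator}\\
p^{t+1} &= \argmin_{q\in\mathcal{A}}\Big\{-\eta\langle q,\hat u^t\rangle+\sum_i q_i\log\frac{q_i}{p^t_i}\Big\}. \label{eq:update}
\end{align}
We regard all $n$ offers as generated before $S^t$ is drawn, and write $\E_t$ for the expectation conditional on everything before that draw. In particular, $\E_t\hat u^t=u^t$.

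\section{Analysis of Budget Allocation}
\label{sec:budget}

Let $\Gamma_m$ be the set of sequences $a=(a^0,\ldots,a^{T-1})\in[n]^T$ that switch at most $m-1$ times. The \emph{expected regret} and the \emph{pseudo-regret} are
\[
R_B=\E\Big[\max_{a\in\Gamma_m}\sum_t\Big(Ku^t_{a^t}-\sum_{i\in S^t}u^t_i\Big)\Big],
\qquad
\bar R_B=\max_{a\in\Gamma_m}\E\Big[\sum_t\Big(Ku^t_{a^t}-\sum_{i\in S^t}u^t_i\Big)\Big].
\]
The claim \eqref{eq:claim} concerns the former. We always have $\bar R_B\leq R_B\leq B$, and the two regrets agree when the gains are fixed in advance.

\subsection{Pseudo-Regret}

Our main result is the following correction of \eqref{eq:claim}.

\begin{theorem}
\label{thm:main}
Suppose that, almost surely,
\begin{equation}
\label{eq:condition}
\eta\, u^t_i\leq \alpha/n \quad\text{for all $i$ and $t$.}
\end{equation}
Then the sampler \eqref{eq:estimator}--\eqref{eq:update} satisfies
\[
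\bar R_B \leq \alpha B + \frac{\eta n B}{2} + \frac{m K \log(n/\alpha)}{\eta}.
\]
\end{theorem}

Condition \eqref{eq:condition} holds in every market if $\eta\leq\alpha/n$, and for all parameters if the gains are nonpositive. \citet{zhao2023} recommend
\begin{equation}
\label{eq:tuning}
\alpha=\sqrt{n/B},\qquad \eta=\sqrt{m\log(nB)/(nT)},
\end{equation}
which does not guarantee \eqref{eq:condition}. Keeping this $\eta$ and taking $\alpha=\eta n$ gives $\bar R_B/B=O(\sqrt{nmK\log(nB)/B})$, the rate that they state. (If $\eta n>1$, this rate is trivial.)

Alternatively, one can subtract $1$ in place of $U(w^t)$ in the estimator. Define
\[
v^t_i=U(w^t+\gamma^tg^t_i)-1\in[-1,0],\qquad \hat v^t_i=\frac{c^t_i}{Kp^t_i}\,v^t_i .
\]

\begin{corollary}
\label{cor:baseline}
If \eqref{eq:update} is run with $\hat v^t$ in place of $\hat u^t$, then the bound of Theorem~\ref{thm:main} holds in every market, for all $\alpha\in(0,1]$ and $\eta>0$.
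\end{corollary}

\subsection{Expected Regret}

The first step in the proof of Theorem~\ref{thm:main} holds for all competitors at once. Adding an exponential moment bound therefore controls $R_B$.

\begin{theorem}
\label{thm:hindsight}
The following hold in every market, for all $\alpha\in(0,1]$ and $\eta>0$.
\begin{enumerate}
\item[(i)] The sampler \eqref{eq:estimator}--\eqref{eq:update} satisfies
\[
R_B\leq \alpha B+e^{\eta n/\alpha}\,\frac{\eta nB}{2}+\frac{mK\log(n/\alpha)}{\eta}+2\sqrt{\frac{nmB\log(nT)}{\alpha}}.
\]
\item[(ii)] If \eqref{eq:estimator} is replaced by $\hat u^t_i=-\eta^{-1}\log(1-\eta\hat v^t_i)$, then
\[
R_B\leq \alpha B+\eta nB+\frac{mK\log(n^2T/\alpha)}{\eta}.
\]
\end{enumerate}
\end{theorem}

Under the tuning \eqref{eq:tuning}, we have $\eta n/\alpha=\sqrt{mK\log(nB)}$. For fixed $n$, $m$ and $K$, part (i) then gives $R_B\leq B^{3/4+o(1)}$. Thus the conclusion $R_B/B\to0$ of \citet{zhao2023} is correct for their algorithm, tuning and notion of regret. With the same tuning, part (ii) gives their stated rate $R_B/B=O(\sqrt{nmK\log(nB)/B})$ for the modified estimator.

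\section{Counterexamples}
\label{sec:counter}

The published proof of \eqref{eq:claim} has two gaps. It applies $e^x-1-x\leq x^2/2$ to $x=\eta\hat u^t_i$, although this inequality fails for $x>0$. It also replaces $u^t$ by $\hat u^t$ inside an expected maximum, although the maximizer depends on the draws. We show that each gap makes the statement false. Both examples have $n=2$ and $K=m=d=1$, deterministic oracles, and the utility $U(w)=\sin^2(\pi w/2)$.

The first example shows that \eqref{eq:condition} cannot be dropped from Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:stuck}
Let $B=1000$, $\eta=1/2$ and $\alpha=10^{-9}$. There is a market in which the sampler \eqref{eq:estimator}--\eqref{eq:update} has $R_B\geq\bar R_B>900$, while the right side of \eqref{eq:claim} is less than $543$.
\end{proposition}

The second shows that $\bar R_B$ cannot be replaced by $R_B$, even at the cost of logarithmic factors.

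\begin{proposition}
\label{prop:noise}
Let $\alpha$ and $\eta$ both be of order $B^{-1/2+o(1)}$, and fix $\beta\in(0,1/2)$. There is a constant $C>0$ such that, for every large $B$, the sampler \eqref{eq:estimator}--\eqref{eq:update} has $R_B\geq C B^{(1+\beta)/2}$ in some market. The right side of \eqref{eq:claim} is $B^{1/2+o(1)}$.
\end{proposition}

This covers $\alpha=2\eta=2B^{-1/2}$, for which \eqref{eq:condition} holds. It also covers the recommended tuning \eqref{eq:tuning}, so the exponent $3/4$ obtained above for that tuning cannot be lowered.

\section{Conclusion}
\label{sec:conclusion}

The stated regret bound of the OSMD sampler needs two corrections. Once they are made, it has a short elementary proof with the original constants. Our counterexamples are worst-case markets, and they do not bear on the experiments or the revenue allocation rule of \citet{zhao2023}. We leave open whether some estimator achieves \eqref{eq:claim} for $R_B$ with exactly those constants.

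\appendix

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Fix $a\in\Gamma_m$, and define $q^t\in\mathcal{A}$ by $q^t_i=(1-\alpha)\mathbf{1}\{i=a^t\}+\varepsilon$.

\textbf{Step 1: The update.}
Put $s_i=\eta\hat u^t_i-\log(p^{t+1}_i/p^t_i)$. At its minimizer $p^{t+1}$, the objective in \eqref{eq:update} has partial derivatives $1-s_i$, and its derivative in the direction $q^t-p^{t+1}$ is nonnegative. Hence
\[
\langle q^t,s\rangle\leq\langle p^{t+1},s\rangle\leq\sum_i p^{t+1}_i(e^{s_i}-1)=\sum_i p^t_i\big(e^{\eta\hat u^t_i}-1\big)\eqqcolon V^t .
\]
The rounds split into at most $m$ intervals on which $q^t$ is constant. On each of them, the logarithms in $\langle q^t,s\rangle$ telescope to at most $\log(1/\varepsilon)$, because all probabilities lie in $[\varepsilon,1]$. Therefore
\begin{equation}
\label{eq:pathwise}
\sum_t\langle q^t,\hat u^t\rangle\leq\frac{m\log(n/\alpha)}{\eta}+\sum_t\frac{V^t}{\eta}.
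\end{equation}

\textbf{Step 2: The error term.}
The variable $\eta\hat u^t_i$ is an average of $K$ variables, each equal to $y=\eta u^t_i/p^t_i$ with probability $p^t_i$ and to $0$ otherwise. By convexity,
\begin{equation}
\label{eq:jensen}
p^t_i\,\E_t\big[e^{\eta\hat u^t_i}-1\big]\leq (p^t_i)^2(e^y-1).
\end{equation}
If $u^t_i\leq0$, then $e^y-1\leq y+y^2/2$, and the right side is at most $\eta p^t_iu^t_i+\eta^2/2$. If $u^t_i>0$, then \eqref{eq:condition} gives $y\leq1$, so $e^y-1\leq y+y^2$, and the right side is at most $\eta p^t_iu^t_i+(\eta u^t_i)^2\leq\eta p^t_iu^t_i+\eta\varepsilon u^t_i$. Summing over $i$ yields
\begin{equation}
\label{eq:error}
\frac{\E_tV^t}{\eta}\leq\langle p^t,u^t\rangle+\frac{\eta n}{2}+\varepsilon\sum_i(u^t_i)^+ .
\end{equation}

\textbf{Step 3: Cancellation.}
By \eqref{eq:range}, we have $u^t_i-(u^t_i)^+=\min\{u^t_i,0\}\geq u^t_{a^t}-1$. Thus
\begin{equation}
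\label{eq:competitor}
\E_t\langle q^t,\hat u^t\rangle=(1-\alpha)u^t_{a^t}+\varepsilon\sum_iu^t_i\geq u^t_{a^t}-\alpha+\varepsilon\sum_i(u^t_i)^+ .
\end{equation}
Take expectations in \eqref{eq:pathwise} and insert \eqref{eq:error} and \eqref{eq:competitor}. The positive parts cancel, leaving
\[
\E\sum_t\big(u^t_{a^t}-\langle p^t,u^t\rangle\big)\leq\alpha T+\frac{\eta nT}{2}+\frac{m\log(n/\alpha)}{\eta}.
\]
Since $\E_t\sum_{i\in S^t}u^t_i=K\langle p^t,u^t\rangle$, multiplying by $K$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:baseline}}

The vectors $v^t$ satisfy \eqref{eq:range} and \eqref{eq:condition}, so the preceding proof applies with $v^t$ in place of $u^t$. The difference $v^t_i-u^t_i$ does not depend on $i$, so this substitution changes neither $\bar R_B$ nor $R_B$. \qed

\subsection{Proof of Theorem~\ref{thm:hindsight}}

Inequality \eqref{eq:pathwise} holds on every outcome, for every $a\in\Gamma_m$ and every estimator. Also, $u^t_{a^t}\leq\langle q^t,u^t\rangle+\alpha$ by \eqref{eq:range}. Hence
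\begin{equation}
\label{eq:decomposition}
\frac{R_B}{K}\leq\alpha T+\frac{m\log(n/\alpha)}{\eta}+\sum_t\E\Big[\frac{V^t}{\eta}-\langle p^t,u^t\rangle\Big]+D,
\qquad D=\E\max_{a\in\Gamma_m}\sum_t\langle q^t,u^t-\hat u^t\rangle .
\end{equation}
Let $\Lambda=m\log(nT)$.

\textbf{Part (i).}
We may assume $\Lambda\leq\varepsilon B$, since otherwise the asserted bound exceeds $B$. In \eqref{eq:jensen} we have $y\leq\eta/\varepsilon$, so Taylor's theorem gives $e^y-1\leq y+e^{\eta/\varepsilon}y^2/2$. Each summand in \eqref{eq:decomposition} is therefore at most $e^{\eta/\varepsilon}\eta n/2$.

Next, let $\theta=\sqrt{K\varepsilon\Lambda/T}\leq K\varepsilon$. Independence of the draws and the bound $e^x\leq1+x+x^2$ for $x\leq1$ give
\[
\E_te^{-\theta\hat u^t_i}=\Big(1+p^t_i\big(e^{-\theta u^t_i/(Kp^t_i)}-1\big)\Big)^K\leq\exp\Big(-\theta u^t_i+\frac{\theta^2}{K\varepsilon}\Big).
\]
By Lemma~\ref{lem:max}, $KD\leq K\Lambda/\theta+\theta T/\varepsilon=2\sqrt{\Lambda B/\varepsilon}$. Substituting into \eqref{eq:decomposition} proves (i).

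\textbf{Part (ii).}
We use \eqref{eq:decomposition} with $v^t$ in place of $u^t$. Since $\hat v^t_i\leq0$,
\[
e^{\eta\hat u^t_i}-1=\frac{1}{1-\eta\hat v^t_i}-1\leq\eta\hat v^t_i+\eta^2(\hat v^t_i)^2 .
\]
Convexity gives $\E_t(\hat v^t_i)^2\leq1/p^t_i$, so each summand in \eqref{eq:decomposition} is at most $\eta n$. Moreover,
\[
\E_te^{\eta(v^t_i-\hat u^t_i)}=e^{\eta v^t_i}(1-\eta v^t_i)\leq1 .
\]
Lemma~\ref{lem:max} gives $D\leq\Lambda/\eta$, which proves (ii). \qed

\subsection{Proof of Proposition~\ref{prop:stuck}}
\label{app:stuck}

\textbf{A family of markets.}
Let $n=2$, $K=m=d=1$, $\gamma^t=1$, $w^0=0$ and $U(w)=\sin^2(\pi w/2)$, so that $T=B$. Given $j_0,\ldots,j_{L-1}\in\{1,2\}$, set $\mathcal{O}_{j_k}(k)=1$ for $0\leq k<L$, and let all other oracle values be $0$.

In state $w=k<L$, provider $j_k$ has gain $(-1)^k$ and moves the model to $k+1$. The other provider has gain $0$, and drawing it changes neither the model nor the sampling distribution. In state $L$ both gains vanish. The sampling distribution in each state is therefore deterministic. For state $k$, let
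\begin{itemize}
\item $b_k$ be the probability of provider $2$, and $z_k=\log((1-b_k)/b_k)$;
\item $r_k$ be the probability of provider $j_k$, for $k<L$;
\item $\delta_k\in\{-1,1\}$ be the gain of provider $1$ minus that of provider $2$, for $k<L$.
\end{itemize}
Over the whole simplex, the objective in \eqref{eq:update} is minimized by the vector proportional to $(p^t_ie^{\eta\hat u^t_i})_i$. As long as this vector lies in $\mathcal{A}$, we thus have
\begin{equation}
\label{eq:recursion}
z_0=0,\qquad z_{k+1}=z_k+\eta\delta_k/r_k .
\end{equation}
If the process is continued beyond round $T$, the numbers $G_k$ of rounds spent in the states $k<L$ are independent and geometric, with means $1/r_k$. Finally, the gains collected by the arbiter telescope to $U(w^T)-U(w^0)\leq1$.

\textbf{The example.}
Take $(j_0,\ldots,j_4)=(1,2,1,2,2)$. Then $\delta_0=\cdots=\delta_3=1$, and \eqref{eq:recursion} with $\eta=1/2$ gives
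\[
z_1=1,\quad z_2=z_1+\frac{1+e^{z_1}}{2}\approx2.859,\quad z_3=z_2+\frac{1+e^{-z_2}}{2}\approx3.388,\quad z_4=z_3+\frac{1+e^{z_3}}{2}\in(18,19).
\]
So $5\cdot10^{-9}<b_4<2\cdot10^{-8}$, and these four updates do lie in $\mathcal{A}$.

The expected number of rounds in states $0$ to $3$ is at most $\sum_{k<4}1/r_k=z_4/\eta<38$. State $5$ is reached within $T$ rounds with probability at most $Tb_4$, so the expected number of rounds there is at most $T^2b_4<1$. Provider $2$ has gain $1$ in state $4$ and gain at least $-1$ elsewhere. Comparing with this provider gives
\[
\bar R_B\geq1000-2\cdot39-1=921 .
\]
The right side of \eqref{eq:claim} equals $10^{-6}+500+2\log(2\cdot10^9)<543$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

We use the family of Appendix~\ref{app:stuck}, with $T$ large. Let $\rho=T^{-\beta}$ and $L=2\lfloor\rho T/50\rfloor$, and note that $\alpha,\eta=o(\rho)$. Define recursively $j_k=1$ if $k$ is even and $b_k\geq\rho$, and $j_k=2$ otherwise. Provider $1$ then never has a negative gain.

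\textbf{The probabilities settle near $\rho$.}
Suppose that $b_k\in[\rho/2,1/2]$, so that $r_k\geq\eta$. The step \eqref{eq:recursion} moves the probability of provider $j_k$ to a value between $r_ke^{-\eta/r_k}\geq r_k-\eta$ and $r_ke^{\eta/r_k}\leq r_k+2\eta$. Hence it stays in $\mathcal{A}$, and $|b_{k+1}-b_k|\leq2\eta$.

Now let $k$ be even. If $b_k\geq\rho$, then $\delta_k=\delta_{k+1}=1$, and each of the next two steps raises $z$ by at least $\eta$. If $b_k<\rho$, then $b_{k+1}>b_k$ and
\[
z_{k+2}=z_k-\eta/b_k+\eta/b_{k+1}<z_k,
\]
so $b_{k+2}>b_k$. By induction, $b_k$ decreases from $1/2$ to below $\rho$ within $\eta^{-1}\log(1/\rho)+2=o(L)$ steps, and afterwards stays within $6\eta$ of $\rho$. It follows that $0\leq z_L\leq\log(2/\rho)$, that $r_k\geq\rho/2$ for all $k<L$, and that $r_k\leq2\rho$ for at least $L/3$ odd indices $k$.

\textbf{The waiting times fluctuate.}
Let $Y=-\sum_{k<L}\delta_kG_k$. This is the total gain of provider $2$ minus that of provider $1$ in the continued process. Its variance is
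\[
\sigma^2=\sum_{k<L}\frac{1-r_k}{r_k^2}\geq\frac{L}{24\rho^2}\geq\frac{T^{1+\beta}}{900}.
\]
By \eqref{eq:recursion}, $|\E Y|=z_L/\eta\leq T^{1/2+o(1)}=o(\sigma)$.

Lyapunov's central limit theorem \citep[Theorem~27.3]{billingsley1995} states that standardized sums of independent variables converge in law to $N(0,1)$ if the third absolute central moments of the summands add up to $o(\sigma^3)$. Here $\E|G_k-1/r_k|^3\leq\E G_k^3+r_k^{-3}\leq7r_k^{-3}$, so these moments add up to at most $56L/\rho^3=o(\sigma^3)$. Hence $\mathbb{P}(Y\geq\sigma)>0.15$ for large $T$. By Markov's inequality,
\[
\mathbb{P}\Big(\sum_{k<L}G_k>T\Big)\leq\frac{2L}{\rho T}\leq0.08 .
\]
With probability at least $0.07$, state $L$ is therefore reached within $T$ rounds and $Y\geq\sigma$. On this event the total gain of provider $2$ is at least $\sigma$. On every outcome, the total gain of provider $1$ is nonnegative and that of the arbiter is at most $1$. We conclude that $R_B\geq0.07\,\sigma-1$, which proves the claim. \qed

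\section{Useful lemmas}

The following standard maximal inequality is needed only for Theorem~\ref{thm:hindsight}.

\begin{lemma}
\label{lem:max}
Let $X^t\in\mathbb{R}^n$ be bounded and determined by the end of round $t$. Suppose that $\E_te^{\theta X^t_i}\leq e^{\kappa}$ for all $i$ and $t$, where $\theta>0$ and $\kappa$ are constants. With $q^t$ defined from $a$ as in Appendix~\ref{app:main},
\[
\E\max_{a\in\Gamma_m}\sum_t\langle q^t,X^t\rangle\leq\frac{m\log(nT)+\kappa T}{\theta}.
\]
\end{lemma}

\begin{proof}
For fixed $a$, convexity gives $\E_te^{\theta\langle q^t,X^t\rangle}\leq e^\kappa$. A sequence in $\Gamma_m$ is specified by $m$ providers and $m-1$ switching times, so $|\Gamma_m|\leq(nT)^m$. By Jensen's inequality and successive conditioning,
\[
\exp\Big(\theta\,\E\max_{a\in\Gamma_m}\sum_t\langle q^t,X^t\rangle\Big)\leq\sum_{a\in\Gamma_m}\E\prod_te^{\theta\langle q^t,X^t\rangle}\leq(nT)^me^{\kappa T}. \qedhere
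\]
\end{proof}

\end{document}
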